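# Recovering Additive Components from Gradient Boosted Trees with $\ell_2$ Regularization: Finite-Sample Guarantees and the Sharp Error of PreDecomp

Claude

*Autonomous unpublished manuscript*

## Abstract

PreDecomp is a path-based feature attribution for $\ell_2$-regularized gradient boosted trees. Sun (2022) states that, with infinite data and independent features, it recovers the components of an additive model as the number of trees grows. We show that this fails at every fixed depth $D\ge2$ and every learning rate, and we replace it with a finite-sample recovery theorem. The theorem covers greedy regularized trees, high-dimensional features and misspecified models, and it gives polynomial rates under a local regularity condition. In the population case, for each fixed learning rate $\alpha$ and all large $D$, the worst-case squared error after $M$ trees has exact order $(1-\alpha)^{2M}+M/D$ over additive models of bounded variation and all greedy runs. The attributions can even be unbounded while the predictions converge. We also prove that the associated global attribution, TreeInner, consistently estimates the variances of the components.

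## 1 INTRODUCTION

Gradient boosted trees (Friedman, 2001; Chen and Guestrin, 2016) are often interpreted one feature at a time. An individualized feature attribution (IFA) divides a single prediction among the features, and a global feature attribution (GFA) gives each feature one score. A basic test for either is an additive regression function $f^*(X)=\sum_kh_k(X_k)$ with independent features. There an IFA should return $h_k$, and a variance-based GFA should return $\operatorname{Var}(h_k)$.

Sun (2022) introduced the IFA PreDecomp and the GFA family TreeInner. The main recovery result of that paper, its Proposition 2, asserts that PreDecomp converges to $h_k$ in $L^2$ as the number of trees tends to infinity. It assumes infinitely many samples, so regularization plays no role, and it gives no rate. It also places no condition on the depth. Its proof treats the attribution of feature $k$ as a function of $X_k$ alone, but below the root the attribution also depends on the features used higher in the tree.

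This paper determines what is true instead. Our contributions are as follows.

- We disprove recovery at every fixed depth $D\ge 2$ and every learning rate (Proposition 1).
- We prove a finite-sample recovery bound for the regularized greedy algorithm. It yields consistency and rates when the depth grows and boosting is stopped in time (Theorem 1).
- We prove a matching population lower bound in both the depth and the number of trees (Theorem 2).
- We give a finite-sample guarantee for TreeInner (Proposition 2).

### 1.1 Related Works

**Individualized Feature Attribution (IFA).** PreDecomp extends the method of Saabas (2014). Lundberg et al. (2018) observed that this method depends on the order of the splits. Our lower bounds show that greedy training can turn this dependence into a lasting error. Mayer (2022) describes SHAP values when the fitted ensemble is additive in a feature, and Bénard (2025) estimates the Hoeffding decomposition of a fitted ensemble. We know of no earlier finite-sample recovery bound for path attributions of boosted trees of depth above one.

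**Global Feature Attribution (GFA).** Scornet (2020) proved that the impurity importance of CART trees and forests converges to $\operatorname{Var}(h_k)$ in fixed dimension. We use his observation that a split leaves the other independent components unaffected. Li et al. (2019) proposed the out-of-sample inner product on which TreeInner builds. Chi (2024) analyzes importance scores for a different sum-of-trees algorithm.

**Greedy trees.** Klusowski and Tian (2024) proved that a CART tree of depth $D$ has excess training error at most $V^2/(D+3)$ over any additive function of variation $V$. Chi et al. (2022) and Mazumder and Wang (2023) obtain geometric decay under local conditions. These results concern prediction. Our Lemma 2 uses the covariance bound and recursion of Klusowski and Tian, but it retains an extra term that controls attributions. Grouping the orthogonal split functions of a tree by feature also underlies MDI+ (Agarwal et al., 2023).

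### 1.2 Organization

Section 2 treats PreDecomp, Section 3 treats TreeInner, and Section 4 discusses limitations. The proofs are in Section 5, in the supplementary materials.

## 2 INDIVIDUALIZED FEATURE ATTRIBUTIONS

### 2.1 Background and Notations

The training data are $N$ iid copies $(\mathbf x_i,y_i)$ of $(X,Y)\in\mathbb R^p\times\mathbb R$, and $f^*(X)=\mathbb E(Y\mid X)\in L^2$. The norm $\|\cdot\|$ and the inner product are those of $L^2$ for a fresh draw of $X$. Fix a learning rate $\alpha\in(0,1]$, a penalty $\lambda\ge0$, a depth $D\ge1$ and a number of trees $M\ge1$. Put
$$\theta=1-\alpha,\qquad T=\alpha M,$$
with $0^0=1$ and $0/0=0$. The letter $C$ denotes universal constants, and a *sign* is a uniform $\pm1$ feature.

Boosting starts at $f_{[0]}=0$ and sets $f_{[m]}=f_{[m-1]}+f_m$. For a box $R$ containing $|R|$ samples, let $S_m(R)=\sum_{\mathbf x_i\in R}(y_i-f_{[m-1]}(\mathbf x_i))$. Node $t$ of tree $m$, with box $R_t$, has value
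$$p_m(t)=\alpha\,\frac{S_m(R_t)}{|R_t|+\lambda},$$
and $f_m$ returns the value of the leaf. The gain of a split $X_k\le s$ is the resulting increase in $\sum_R S_m(R)^2/(|R|+\lambda)$.

Trees are *greedy*: each node of depth less than $D$ takes a split of maximal gain, with arbitrary tie-breaking. A node with no split of positive gain may instead remain a leaf, and splits of negative gain are never made.

The PreDecomp value $f_{m,k}(x)$ is the sum of $p_m(\text{child})-p_m(\text{parent})$ over the steps on the path of $x$ where the parent splits on feature $k$. We write $f_{[M],k}=\sum_{m\le M}f_{m,k}$ and $r_m=f^*-f_{[m]}$.

In the *population case*, $p_m(t)=\alpha\,\mathbb E(r_{m-1}\mid R_t)$. The gain of a split is then $\mathbb P(R_t)$ times the square of its *score*
$$|\operatorname{Cov}(r_{m-1},\mathbb 1_{\rm child}\mid R_t)|\big/\operatorname{sd}(\mathbb 1_{\rm child}\mid R_t).$$
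We consider runs in which the maximal gains are attained.

An additive function is written $g=g_0+\sum_kg_k(X_k)$, with $g_0$ constant and $\mathbb Eg_k=0$. The attribution error relative to $g$ is
$$\mathcal E_M(g)=\sum_{k=1}^p\|f_{[M],k}-g_k\|^2 .$$

Let $V_R(g)$ be the infimum of $\sum_k|\nu_k|(\mathbb R)$ over finite signed measures $\nu_k$ such that $g=\text{const}+\sum_k\nu_k((-\infty,X_k))$ almost surely on $R$. Thus $V(g)=V_{\mathbb R^p}(g)$ is the summed total variation of the components. For $\kappa\in[0,1)$, call $g$ *$\kappa$-regular* if $V(g)<\infty$ and
$$\kappa\,V_R(g)^2\le\operatorname{Var}(g\mid R)$$
for every box of positive probability.

This is a version of the locally reverse Poincaré condition of Mazumder and Wang (2023). Every additive $g$ with $V(g)<\infty$ is $0$-regular. A linear function of $s$ independent features, each uniform on an interval or on a finite arithmetic progression, is $1/(12s)$-regular. Indeed, on a box each component has variance at least $1/12$ of its squared range, and Cauchy–Schwarz gives the claim. Finally, set
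$$\rho_D=\min\Big\{\frac4{D+3},\ (1-\kappa)^{D-1}\Big\}.$$

### 2.2 Failure at Fixed Depth

**Example 1 (Exact fit, wrong attributions).** Take the population case with $\alpha=1$ and $D=2$. Let $X_1$ equal $1,2,3$ with probabilities $\frac12,\frac14,\frac14$, and let $h_1$ take the values $-4,2,6$. Let $X_2=z$ be an independent sign with $h_2=z$. Write $\iota=\mathbb 1(X_1>1)$.

At the root, the two thresholds of $X_1$ have scores $4$ and $\sqrt{12}$, and $z$ has score $1$. The first tree therefore splits on $\iota$. Its left child splits on $z$. Its right child splits on $X_1$, which has score $2$ there. The residual is $z\iota$.

The second tree splits on $z$ and then on $\iota$, so $f_{[2]}=f^*$. No ties occur in these splits. Yet for all $M\ge2$,
$$f_{[M],1}=h_1+z(\iota-\tfrac12),\qquad f_{[M],2}=h_2-z(\iota-\tfrac12).$$

Neither a smaller learning rate nor a larger fixed depth removes the problem.

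**Proposition 1 (Inconsistency at Fixed Depth).** *Let $D\ge2$ and $\alpha\in(0,1]$. Fix any rule for ties and stopping that depends only on the feature distribution and the current residual. There is a bounded, centered additive model with $D$ independent features for which, in the population case, $\limsup_{M\to\infty}\mathcal E_M(f^*)>0$.*

*Proof.* Deferred to Section 5.1.

### 2.3 Recovery with Finite Samples

Define
$$\tilde N=\frac{N}{\log(2Np)+\lambda},\qquad \mathsf S=B^2D^2(1+T)^3e^{2T}\sqrt{2^D/\tilde N}.$$

**Theorem 1 (Additive Model Recovery with Finite Samples).** *Suppose that the features are independent, $|Y|\le B$ and $2^D\le\tilde N$. For every $\kappa$-regular additive function $g$,*
$$\mathbb E\,\mathcal E_M(g)\le3\theta^{2M}\operatorname{Var}(g)+12\,T\Big(V(g)^2\rho_D+2\|f^*-g\|^2\Big)+C\,\mathsf S .$$
*In the population case the bound holds for every $f^*\in L^2$ without the last term.*

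*Proof.* Deferred to Section 5.2.

The theorem needs no density assumption, minimum leaf size or sample splitting, and $f^*$ need not be additive.

**Corollary 1 (Consistency and Rates).** *Let $f^*$ be additive, with independent features.*

1. *In the population case, $\lim_{M\to\infty}\limsup_{D\to\infty}\mathcal E_M(f^*)=0$.*
2. *Suppose $|Y|\le B$ and $V(f^*)\le V$. With $D=\lfloor\frac12\log_2\tilde N\rfloor$ and $M=\lceil(\log D)/(2\alpha)\rceil$,*
$$\mathbb E\,\mathcal E_M(f^*)=O\big(\log\log\tilde N/\log\tilde N\big).$$
3. *Suppose also that $f^*$ is $\kappa$-regular with $\kappa>0$, and let $\phi=-\log_2(1-\kappa)$. With $D=\lfloor(\log_2\tilde N)/(1+4\phi)\rfloor$ and $M=\lceil\phi D(\log2)/(2\alpha)\rceil$,*
$$\mathbb E\,\mathcal E_M(f^*)=O\big(\tilde N^{-\phi/(1+4\phi)}\log^5\tilde N\big).$$

*The rates hold as $\tilde N\to\infty$, with constants depending only on $B$, $V$ and $\kappa$.*

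*Proof.* For part 1, step functions are dense in $L^2$ of each marginal, so $f^*$ is a limit of additive functions $g$ with $V(g)<\infty$. Independence gives $\mathcal E_M(f^*)^{1/2}\le\mathcal E_M(g)^{1/2}+\|f^*-g\|$. Apply Theorem 1, and let $D\to\infty$, then $g\to f^*$, then $M\to\infty$.

Parts 2 and 3 follow by substitution, using $\theta^{2M}\le e^{-2T}$. In part 2, $D\le e^{2T}\le e^2D$. In part 3, $2^{\phi D}\le e^{2T}\le e^22^{\phi D}$ and $\sqrt{2^D/\tilde N}\le2^{-2\phi D}$. ∎

Part 1 repairs Sun's statement under its original hypotheses. Part 2 gives consistency whenever $\log p+\lambda=o(N)$.

**Remark 1.** Suppose that the features form independent blocks, with arbitrary dependence inside each block. Then Theorem 1 holds with $f_{[M],k}$ and $g_k$ replaced by their sums over a block. Independence is used only in Lemma 1, whose proof applies unchanged to blocks.

### 2.4 The Cost of Additional Trees

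The bound in Theorem 1 grows with $M$ even in the population case, and this growth is necessary. Let $\mathcal W(\alpha,D,M)$ be the supremum of $\mathcal E_M(f^*)$ over all $p$, all independent features, all centered additive $f^*$ with $V(f^*)\le1$, and all greedy population runs.

**Theorem 2 (Sharp Worst-Case Error).** *For every $\alpha\in(0,1]$ there is $c_\alpha>0$ such that, for all $D\ge250$ and $M\ge1$,*
$$c_\alpha\Big(\theta^{2M}+\frac MD\Big)\le\mathcal W(\alpha,D,M)\le\theta^{2M}+\frac{48\,\alpha M}{D}.$$
*For each such $\alpha$ and $D$, there is also a single model in this class and a greedy run with $\|f_{[M]}-f^*\|\to0$ and $\sup_M\mathcal E_M(f^*)=\infty$.*

*Proof.* Deferred to Section 5.3.

Consequently $\min_M\mathcal W$ has order $(\log D)/D$ for each fixed $\alpha<1$, and order $1/D$ for $\alpha=1$.

## 3 GLOBAL FEATURE ATTRIBUTIONS

Let $(\mathbf x_i',y_i')$, $i\le N'$, be an independent validation sample with $N'\ge N$. Multiplying Sun's TreeInner score for PreDecomp by $\alpha(2-\alpha)/N'$, which preserves the ranking of features, gives
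$$\widehat I_k=\frac{2-\alpha}{N'}\sum_{i=1}^{N'}\sum_{m=1}^Mf_{m,k}(\mathbf x_i')\big(y_i'-f_{[m-1]}(\mathbf x_i')\big).$$

**Proposition 2 (Consistency of TreeInner).** *In the finite-sample setting of Theorem 1, let $f^*=h_0+\sum_kh_k$ be additive and $\kappa$-regular. Put $\sigma^2=\operatorname{Var}(f^*)$ and $b=V(f^*)^2\rho_D+\mathsf S$. Then*
$$\mathbb E\sum_{k=1}^p\big|\widehat I_k-\operatorname{Var}(h_k)\big|\le\theta^{2M}\sigma^2+C\big(\sigma\sqrt b+b\big).$$

*Proof.* Deferred to Section 5.4.

The bound tends to zero under either tuning in Corollary 1. If it is of smaller order than the least nonzero $\operatorname{Var}(h_k)$, then by Markov's inequality TreeInner ranks all features with $h_k\ne0$ above all others with probability tending to one.

## 4 DISCUSSION

A tree that fits an additive function unevenly across its branches creates interactions in the residual. Later trees may remove these interactions and credit them to a different feature. The errors then cancel in the prediction but remain in the attributions. Depth limits how much interaction is created, and early stopping limits how much error accumulates.

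### 4.1 Limitations

The runs that prove Theorem 2 use adversarial tie-breaking and some splits of zero gain. We do not know whether the factor $M$ remains necessary when such splits are forbidden. Example 1 and Proposition 1 use neither device. The dependence of $c_\alpha$ on $\alpha$ is not optimized, and we do not claim that the rates in $N$ are minimax.

Independence between blocks cannot be dropped. Take two signs with correlation $c\in(0,1)$, $f^*=2X_1+X_2$ and $D\ge2$. Every population tree splits first on $X_1$ and then on $X_2$, so $f_{[M],1}\to(2+c)X_1$.

### 4.2 Societal Impact

Accurate predictions are sometimes taken as evidence that the accompanying explanations are accurate. For path attributions this inference can fail even in an additive model.

# Supplementary Materials

## 5 PROOFS

### 5.1 Proof for Proposition 1

First let $D=2$. Example 1 covers $\alpha=1$, so assume $\theta>0$. We construct two models whose runs reach the same residual with different attribution errors.

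Let $\sqrt\beta=\theta/9$. Let $X_1$ equal $1,2,3$ with probabilities $1-\beta,\beta/2,\beta/2$, and let $z$ be an independent sign. Put
$$\iota=\mathbb 1(X_1>1),\qquad s=\frac{\iota-\beta}{\sqrt{\beta(1-\beta)}},\qquad w=\mathbb 1(X_1=3)-\mathbb 1(X_1=2).$$
For a function $as+bw$, the first threshold of $X_1$ has score $|a|$. The second has score
$$\Big|a\sqrt{\tfrac{1-\beta}{2-\beta}}+b\sqrt{\tfrac\beta{2-\beta}}\Big|\le\frac{|a|}{\sqrt2}+|b|\sqrt\beta.$$
So the first is strictly better whenever $|a|\ge4\sqrt\beta\,|b|>0$.

Take $a=1+\alpha\beta$ and the two models
$$f=as+2w+z,\qquad f'=\theta as+2w+\theta z .$$
For both, the first tree splits on $\iota$, then on $z$ in the left child and on $X_1$ in the right child. The residuals are
$$r_1=\theta as+2\theta w+z(\theta+\alpha\iota),\qquad r_1'=\theta^2as+2\theta w+\theta z(\theta+\alpha\iota).$$

The second tree for $f$ splits first on $z$, because $\theta+\alpha\beta>\theta a$. In each child the coefficient of $s$ is at least $\theta-\sqrt\beta=8\theta/9\ge4\sqrt\beta\cdot2\theta$, so both children split on $\iota$. This tree equals $\alpha(r_1-2\theta w)$. Hence $r_2=r_1'$, and from then on the two runs grow identical trees.

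At this point the part of the $z$-component not yet attributed is $z[\theta+\alpha\iota-\alpha(\theta+\alpha\beta)]$ for $f$, and $\theta z(\theta+\alpha\iota)$ for $f'$. Their difference is $\alpha^2z(\iota-\beta)\ne0$, and it never changes. So the two errors cannot both tend to zero.

For $D>2$, add $D-2$ independent signs with large distinct coefficients $K_i$ in $f$ and $\theta K_i$ in $f'$. In the trees just described these signs occupy the top $D-2$ levels, and the last two levels are unchanged. Again $r_2=r_1'$, with the same difference of errors. For $\alpha=1$, add such signs to Example 1. The first tree removes them, and the attributions of $X_1$ and $X_2$ are unchanged. ∎

### 5.2 Proof for Theorem 1

For a tree, let $\mathcal P_j$ be its partition after $j$ levels. Let $P^{(j)}$ be population conditional expectation given $\mathcal P_j$, and put $P=P^{(D)}$.

To each inner node associate the mean-zero functions that vanish outside it and are constant on each child. These spaces are mutually orthogonal. Let $Q_k$ project onto their sum over the nodes that split on feature $k$. Then $\sum_kQ_k=P-\mathbb E$, and $\alpha Q_kr$ is the population PreDecomp of this tree for the residual $r$.

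**Lemma 1 (Isometry).** *If the features are independent, then for every tree, every $r\in L^2$ and every additive $g\in L^2$,*
$$\sum_k\|Q_kr-g_k\|^2=\operatorname{Var}(Pr-g).$$

*Proof.* The features remain independent conditionally on a box. A split on $k$ therefore leaves the conditional mean of $g_l$ unchanged for $l\ne k$, so $Q_kg_l=0$. It follows that $Q_kg=Q_kg_k=Pg_k$, and
$$Q_kr-g_k=Q_k(r-g)-(I-P)g_k .$$
The two terms on the right are orthogonal. By independence within each leaf, the functions $(I-P)g_k$ are also orthogonal to each other. Summing over $k$ gives
$$\|(P-\mathbb E)(r-g)\|^2+\|(I-P)g\|^2=\operatorname{Var}(Pr-g).\qquad∎$$

Given $r$, let $\sigma_R$ be the supremum of the scores in the cell $R$, and put $\gamma_j=\sum_{R\in\mathcal P_j}\mathbb P(R)\sigma_R^2$. This is the best population gain available from one more level. Call the tree *$\eta$-greedy for $r$* if
$$\|(P^{(j+1)}-P^{(j)})r\|^2\ge\gamma_j-\eta\qquad(0\le j<D).$$

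**Lemma 2 (Oracle Inequality with a Remainder).** *If the tree is $\eta$-greedy for $r$, and $g$ is $\kappa$-regular with $V=V(g)$, then*
$$\|r-Pr\|^2+\tfrac14\|Pr-g\|^2\le\|r-g\|^2+\tfrac12\big(V^2\rho_D+D\eta\big).$$

*Proof.* Let $x=\|r-Pr\|^2+\frac14\|Pr-g\|^2-\|r-g\|^2$, and define
$$G_j=\|(P-P^{(j)})r\|^2,\qquad d_j=\|P^{(j)}r-g\|,\qquad c_j=\langle r-P^{(j)}r,g\rangle .$$
Expanding $r-g=(r-P^{(j)}r)+(P^{(j)}r-g)$ gives
$$\|r-g\|^2=\|r-Pr\|^2+G_j+d_j^2-2c_j .$$
Also $\|Pr-g\|^2\le2d_j^2+2G_j$. Together these give
$$2x+G_j\le4c_j-d_j^2. \tag{1}$$

An indicator has standard deviation at most $1/2$, so $|\operatorname{Cov}(r,\mathbb 1(X_k>s)\mid R)|\le\sigma_R/2$. Integrating against the measures that represent $g$ on $R$ gives $|\operatorname{Cov}(r,g\mid R)|\le\sigma_RV_R(g)/2$. By Cauchy–Schwarz,
$$4c_j\le2\sqrt{\gamma_j}\,\Big(\sum_{R\in\mathcal P_j}\mathbb P(R)V_R(g)^2\Big)^{1/2}.$$
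The sum is at most $V^2$. If $\kappa>0$, it is also at most $\|g-P^{(j)}g\|^2/\kappa\le d_j^2/\kappa$. Since $2d\sqrt{\gamma/\kappa}-d^2\le\gamma/\kappa$, inequality (1) yields
$$2x+G_j\le2V\sqrt{\gamma_j},\qquad\kappa\,(2x+G_j)\le\gamma_j. \tag{2}$$

If $V=0$, then $x\le0$ and we are done. Otherwise put $a_j=2x+G_j-j\eta$, so that $a_j-a_{j+1}\ge\gamma_j$. We must show $a_D\le V^2\rho_D$, and may assume $a_D>0$. Then all $a_j$ are positive, and (2) gives
$$a_{j+1}\le a_j-\frac{a_j^2}{4V^2},\qquad a_{j+1}\le(1-\kappa)a_j .$$
The first recursion gives $a_1\le V^2$ and $1/a_{j+1}\ge1/a_j+1/(4V^2)$. Hence $a_D\le4V^2/(D+3)$. The second gives $a_D\le V^2(1-\kappa)^{D-1}$. ∎

Write $P_m$ and $Q_{m,k}$ for the projections of tree $m$, and put
$$\zeta_m=f_m/\alpha-P_mr_{m-1},\qquad\varepsilon_{m,k}=f_{m,k}/\alpha-Q_{m,k}r_{m-1}.$$

**Lemma 3 (Sampling and Regularization).** *There is a random $\eta\ge0$ with $\mathbb E\eta\le CB^2e^{2T}\sqrt{2^D/\tilde N}$ such that, for all $m\le M$, tree $m$ is $\eta$-greedy for $r_{m-1}$ and*
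$$\|\zeta_m\|^2\le\eta,\qquad\sum_k\|\varepsilon_{m,k}\|^2\le4D^2\eta,\qquad\sum_k|\langle\varepsilon_{m,k},r_{m-1}\rangle|\le D\eta .$$
*In the population case this holds with $\eta=0$.*

*Proof.* The population claim is immediate.

*A uniform bound.* Let $\mathcal T$ be the set of trees of depth at most $D$ with leaf values $\pm1$, and let $\mathbb E_N$ denote the sample mean. Put
$$\Delta=\frac{2^D\lambda}N+\sup\big\{|(\mathbb E_N-\mathbb E)\tau\tau'|:\ \tau\in\mathcal T,\ \tau'\in\mathcal T\cup\{Y/B\}\big\}.$$
We use symmetrization and the finite class inequality (Boucheron et al., 2005, Section 3): a class bounded by $1$ that realizes at most $K$ vectors on any $N$ points has expected uniform deviation at most $2\sqrt{2\log(2K)/N}$. The class $\mathcal T$ realizes at most $K_0=(2p(N+1))^{2^D}$ vectors, and the products realize at most $K_0(K_0+1)$. Since $2^D\le\tilde N$, we get $\mathbb E\Delta\le C\sqrt{2^D/\tilde N}$. Set $\bar B=Be^T$ and $\eta=6\bar B^2\Delta$.

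By induction on $m$, both $|Y-f_{[m-1]}(X)|$ and all $|p_m(t)|/\alpha$ are at most $B(1+\alpha)^{m-1}\le\bar B$. A tree bounded by $1$ is a convex combination of members of $\mathcal T$. So $Y-f_{[m-1]}$ is a linear combination of $Y/B$ and members of $\mathcal T$, with total absolute coefficient at most
$$B+\alpha\sum_{q<m}B(1+\alpha)^{q-1}\le\bar B.$$

Fix $m$, and write
$$\hat S_R=S_m(R)/N,\quad S_R=\mathbb E(r_{m-1}\mathbb 1_R),\quad\hat\mu_R=(|R|+\lambda)/N,\quad\mu_R=\mathbb P(R).$$
Choosing the leaf signs of $\tau$ suitably shows that, over the cells of any tree of depth at most $D$,
$$\sum_R|\hat S_R-S_R|\le\bar B\Delta,\qquad\sum_R|\hat\mu_R-\mu_R|\le\Delta. \tag{3}$$

*Greediness.* We have $S_R^2/\mu_R=\max_{|w|\le\bar B}(2wS_R-w^2\mu_R)$, and the same identity holds with hats. By (3), the criteria $\sum_R\hat S_R^2/\hat\mu_R$ and $\sum_RS_R^2/\mu_R$ differ by at most $3\bar B^2\Delta=\eta/2$ on every such partition. The partition $\mathcal P_{j+1}$ maximizes the first criterion among the refinements of $\mathcal P_j$ that split each cell at most once. It therefore maximizes the second up to $\eta$, which is $\eta$-greediness.

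*Values.* Let $\zeta^{(j)}$ equal $\hat S_R/\hat\mu_R-S_R/\mu_R$ on each $R\in\mathcal P_j$. On that cell,
$$\mu_R|\zeta^{(j)}|\le\bar B|\mu_R-\hat\mu_R|+|\hat S_R-S_R|.$$
Thus $\|\zeta^{(j)}\|_1\le2\bar B\Delta$. Since $|\zeta^{(j)}|\le2\bar B$, also $\|\zeta^{(j)}\|^2\le\eta$. Finally, $\zeta_m=\zeta^{(D)}$, and pointwise
$$\sum_k|\varepsilon_{m,k}|\le\sum_{j=1}^D|\zeta^{(j)}-\zeta^{(j-1)}| .$$
Taking the $L^2$ norm gives the second stated bound. Taking the $L^1$ norm and using $|r_{m-1}|\le\bar B$ gives the third. ∎

*Proof of Theorem 1.* Put $V=V(g)$ and $\delta=\|f^*-g\|$, and define
$$u_m=r_m-\theta^mg,\qquad w_m=P_mr_{m-1}-\theta^{m-1}g .$$
The boosting update reads
$$u_m+\alpha\zeta_m=\theta u_{m-1}+\alpha(r_{m-1}-P_mr_{m-1}).$$
Use convexity of the squared norm, and apply Lemma 2 to $r_{m-1}$ and $\theta^{m-1}g$. This gives
$$\|u_m\|^2-2\alpha\sqrt\eta\,\|u_m\|\le\|u_{m-1}\|^2-\frac\alpha4\|w_m\|^2+\frac\alpha2\big(\theta^{2m-2}V^2\rho_D+D\eta\big).$$

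Let $\bar u=\max_{0\le m\le M}\|u_m\|$ and $A=\delta^2+\frac12V^2\rho_D+\frac12TD\eta$. Summing, and using $\alpha\sum_m\theta^{2m-2}\le1$, we get for each $m\le M$
$$\|u_m\|^2+\frac\alpha4\sum_{q\le m}\|w_q\|^2\le A+2T\sqrt\eta\,\bar u\le A+2T^2\eta+\frac{\bar u^2}2 .$$
Hence $\bar u^2\le2A+4T^2\eta$, and then
$$\alpha\sum_{m\le M}\|w_m\|^2\le8\delta^2+4V^2\rho_D+(4TD+16T^2)\eta. \tag{4}$$

Since $\alpha\sum_{m\le M}\theta^{m-1}=1-\theta^M$,
$$f_{[M],k}-g_k=-\theta^Mg_k+\alpha\sum_m\big(Q_{m,k}r_{m-1}-\theta^{m-1}g_k\big)+\alpha\sum_m\varepsilon_{m,k}.$$
The triangle inequality in $(L^2)^p$, together with Lemmas 1 and 3, gives
$$\mathcal E_M(g)^{1/2}\le\theta^M\operatorname{sd}(g)+\alpha\sum_m\|w_m\|+2DT\sqrt\eta .$$
The square of the middle term is at most $T$ times the left side of (4). Therefore
$$\mathcal E_M(g)\le3\theta^{2M}\operatorname{Var}(g)+12T(V^2\rho_D+2\delta^2)+CD^2(1+T)^3\eta .$$
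Taking expectations proves the theorem. ∎

### 5.3 Proof for Theorem 2

The upper bound is Theorem 1 with $g=f^*$, because $\operatorname{Var}(f^*)\le V(f^*)^2/4$.

For the lower bound it suffices to obtain each of the two terms separately. Below, $c_\alpha$ and $C_\alpha$ are positive constants depending only on $\alpha$.

The model $f^*=z/2$, with one sign $z$, has error $\theta^{2M}/4$. Next take $p=2MD$ signs, each with coefficient $1/(2p)$. Break ties identically in all nodes of a level, so that the residual stays linear and each tree uses $D$ features. At least $MD$ features are never used, so $\mathcal W\ge1/(16MD)$. This is at least $c_\alpha M/D$ when $M<66/\alpha$.

For larger $M$ we use the following construction.

**Lemma 4 (Available Moves).** *Let $D\ge250$, and let $U$ be a feature with any given distribution on the nonnegative integers. There is a centered additive model with independent features, including $U$ and two signs $e_1,e_2$, with $V(f^*)\le C_\alpha D$. There are also functions $b$ and $H$ of the other features, with $\|H\|^2\ge c_\alpha D$, such that the following hold.*

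1. *After two suitable greedy trees, the attribution of $e_2$ is exact and $r_2=b+He_1e_2$.*
2. *Suppose $r_m=\theta^{m-2}b+He_1e_2\,v(U)$ for some $m\ge2$. For every interval $I$ of positive probability and every $i\in\{1,2\}$, some greedy tree produces a residual $r_{m+1}$ of the same form, with $v$ replaced by*
$$v-\alpha\,\mathbb E(v\mid U\in I)\,\mathbb 1_I .$$
*This tree adds $\alpha He_1e_2\,\mathbb E(v\mid U\in I)\mathbb 1_I(U)$ to the attribution of $e_i$, and nothing to that of $e_{3-i}$.*

Call the tree in part 2 the *move* $(I,i)$. We first deduce the theorem, using the classical fact that alternating projections along nearly parallel directions converge slowly.

Let $\mathbb P(U=0)=1/2$ and $\pi_j=\mathbb P(U=j)$. Start from $v\equiv1$. In *stage* $j=1,2,\dots$, repeat the pair of moves
$$(\{0,\dots,j-1\},1),\qquad(\{0,\dots,j\},2)$$
as long as $v(j)>1/2$.

A move on $I$ lowers $\|v\|^2$ by
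$$\alpha(2-\alpha)\frac{(\mathbb Ev\mathbb 1_I)^2}{\mathbb P(U\in I)}\ge\alpha(\mathbb Ev\mathbb 1_I)^2.$$
Let $S=\mathbb E\,v\mathbb 1(U<j)$ before a pair. The pair lowers $\|v\|^2$ by at least
$$\alpha S^2+\alpha\big(\theta S+\pi_jv(j)\big)^2\ge\frac{\alpha\pi_j^2v(j)^2}2\ge\frac{\alpha\pi_j^2}8. \tag{5}$$
In particular, every stage ends.

At the start of stage $j$ we have $v(j)=1$, and only the second move of each pair changes $v(j)$. So the amounts $\alpha\mathbb E(v\mid U\in I)$ of these second moves sum to at least $1/2$. Their interval contains $0$. After $L$ stages, the attribution error of $e_2$ on $\{U=0\}$ therefore has magnitude at least $|H|L/2$, which gives
$$\mathcal E\ge\|H\|^2L^2/8. \tag{6}$$

For $M\ge66/\alpha$, take $L=\lfloor\sqrt{\alpha M/66}\rfloor$ and $\pi_1=\dots=\pi_L=1/(2L)$. Initially $\|v\|^2=1$, so by (5) all stages together use at most $32L^2/\alpha$ pairs. The number of trees is at most $2+64L^2/\alpha\le M$. Fill the remaining rounds with moves credited to $e_1$, which preserve (6). Dividing $f^*$ by $C_\alpha D$ preserves greediness and makes $V(f^*)\le1$. Hence $\mathcal W\ge c_\alpha M/D$.

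For the last assertion, take $\pi_j=2^{-j-1}$ and run all stages. After stage $j$, apply moves $(\{l\},1)$ with $l\le j$ until $|v|\le1/j$ on $\{0,\dots,j\}$. These moves leave the attribution of $e_2$ and the values $v(j+1),v(j+2),\dots$ unchanged. Then $\|v\|$ decreases to zero, so $\|r_m\|\to0$, while (6) holds at the end of every stage $L$. ∎

*Proof of Lemma 4.* Let $n=\lfloor D/36\rfloor$. Take signs $s_1,s_2,z_1,\dots,z_n,z_1',\dots,z_n'$, each with coefficient $1$ in $f^*$, and put
$$\chi=s_1s_2,\qquad\Xi=\tfrac12\sum_{l}(z_l'-z_l).$$
Then $\mathbb E\Xi^2=n/2$. The feature $U$ and $D$ further *padding* signs have zero components. We use repeatedly that an unsplit two-valued feature $x$ with mean $0$ and variance $1$ has score $|\mathbb E(rx\mid R)|$ in the node $R$.

**Step 1: the end of a move.** Consider a node of depth at most $D-4$ in which $U$, $e_1$, $e_2$ and the padding signs are unsplit. Suppose that $H$ is constant there and that the residual is $\text{const}+He_1e_2v(U)$.

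Until one of $e_1,e_2$ has been split, all gains are zero. Isolate $\{U\in I\}$ with at most two splits, and stop outside it. Inside it, split padding signs down to depth $D-2$, then split $e_{3-i}$, and then split $e_i$. The last split is greedy because every other split has zero gain. It is the only one of these splits that changes the node value, and it does so by $\alpha He_1e_2\mathbb E(v\mid U\in I)$.

**Step 2: the case $\alpha=1$.** Add $D-2-n$ signs with coefficient $1$. The first tree splits these, then $s_1$ and $s_2$, and then all $z_l$ if $\chi=1$ or all $z_l'$ if $\chi=-1$. Every one of these splits has the maximal score $1$. The residual is $\frac12\sum_l(z_l+z_l')+\chi\Xi$.

The second tree splits all $z_l$ and $z_l'$ and stops, leaving $\chi\Xi$. Take $e_i=s_i$, $H=\Xi$ and $b=0$. A move splits all $z_l$ and $z_l'$ at zero gain and continues as in Step 1. This proves the lemma for $\alpha=1$.

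**Step 3: the model for $\alpha<1$.** Now $e_1,e_2$ are new signs with zero components. Put $\tau=2\theta/\alpha$. Add a feature $\xi$ that equals $\tau$ with probability $1/(1+\tau^2)$ and $-1/\tau$ otherwise. Add an independent feature $\xi'$ distributed as $-\xi$. Both have mean $0$, variance $1$ and coefficient $1$. Call $s_1,s_2,\xi,\xi'$ and the $z_l,z_l'$ the *core*; it has $2n+4$ features.

Write $D=2J+2n+4+q$ with $q\in\{4,5\}$, and put $n^*=n+1+q$. Since $D\ge250$, we have $J\ge\max(96,8n^*)$. Add $J$ *fillers* $W_l$, uniform on $\{1,2,3,4\}$, with components $\psi(W_l)/\theta$, where
$$\psi=\big(\sqrt3,\ -2-\sqrt3,\ 2+\sqrt3,\ -\sqrt3\big).$$
Clearly $V(f^*)\le C_\alpha D$.

For $\psi$, all three thresholds have score $1$. On two adjacent values the score is at least $1+\sqrt3$. On $\{2,3,4\}$, separating $2$ has squared score $\frac29(3+\sqrt3)^2>1$, and separating $4$ has squared score $2/3$. So whenever no other feature has a larger score than an unsplit filler, a greedy tree can resolve the fillers one at a time, each in either of two ways:

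- The *fast* way splits in the middle and uses two levels.
- The *slow* way separates $1$, then $2$, then $3$ from $4$. It uses $1,2,3,3$ levels for the four values.

**Step 4: the first tree.** Fillers have score $1/\theta$ and core features have score $1$. Resolve fillers the slow way until the number of levels used exceeds two per resolved filler by exactly $n^*$. Resolve the rest the fast way. Let $F$ be the event, determined by the fillers, that the excess $n^*$ is reached.

Each slow filler contributes an excess in $\{-1,0,1\}$ with mean $1/4$ and variance at most $3/4$. The event $F$ occurs if the sum of all $J$ such excesses is at least $n^*$. Since $n^*\le J/8$, Chebyshev's inequality gives $\mathbb P(F)\ge1-48/J\ge1/2$.

On $F$, exactly $n+3$ levels remain. Split $s_1$ and $s_2$. Then split $\xi$ if $G:=(1+s_1)(1+s_2)/4$ equals $1$, and $\xi'$ otherwise. Then split all $z_l$ if $\chi=1$, and all $z_l'$ otherwise. Off $F$, split the core in a fixed order until it or the depth is exhausted.

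The residual is $r_1=\sum_l\psi(W_l)+c$. On $F$,
$$c=\theta(s_1+s_2)+(1-\alpha G)\xi+(\theta+\alpha G)\xi'+\Big(1-\frac\alpha2\Big)\sum_l(z_l+z_l')+\alpha\chi\Xi. \tag{7}$$
For each filler value off $F$, the function $c$ is linear in the core, with coefficients in $\{\theta,1\}$. In all cases $c$ has mean zero given the fillers, and every core score is at most $1$ in any node defined by fillers alone.

**Step 5: the second tree.** Unsplit fillers now have score $1$, so resolve them all the fast way. Then split the whole core in a greedy order, for which there is enough depth. We make one exception, on the event
$$A=F\cap\{\xi=\tau,\ \xi'=-\tau\}.$$

By (7), while $s_1$ and $s_2$ are unsplit, the scores on $F$ are:

- $1-\alpha/4$ for $\xi$;
- $1-\alpha/2$ for each $z_l$ and $z_l'$;
- $1-3\alpha/4$ for $\xi'$;
- $|\theta-\frac\alpha4\mathbb E(\xi-\xi'\mid R)|$ for each $s_i$.

Along a path into $A$, the last score is $\theta$ at first, $\theta/2$ after $\xi$ is split, and $0$ after $\xi'$ is split. So it is greedy to split $\xi$, then all $z_l$ and $z_l'$, and then $\xi'$.

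In each resulting node inside $A$, the residual is $\text{const}+\chi(\alpha\Xi-\theta)$, so all gains vanish. There, split $e_1$ and $e_2$. Where $e_1e_2=1$, also split $s_1$ and then $s_2$. Where $e_1e_2=-1$, stop. Thus
$$r_1-P_2r_1=\mathbb 1_A\,\chi\,(\alpha\Xi-\theta)\,\frac{1-e_1e_2}2 .$$
Since $r_2=\theta r_1+\alpha(r_1-P_2r_1)$, we obtain $r_2=b+He_1e_2$ with
$$H=-\frac\alpha2\,\mathbb 1_A\,\chi\,(\alpha\Xi-\theta),\qquad b=\theta r_1-H .$$
The features $e_1,e_2$ have received zero attribution, which is exact. Moreover,
$$\|H\|^2\ge\frac{\alpha^2}4\cdot\frac1{2(1+\tau^2)^2}\cdot\frac{\alpha^2n}2\ge c_\alpha D .$$

**Step 6: later trees.** The term $He_1e_2v(U)$ affects no score while $e_1$ and $e_2$ are unsplit. The term $H$ in $b$ carries the factor $\chi$, so it affects no score in a node defined by fillers alone. In such nodes all scores are therefore $\theta^{m-1}$ times those for $r_1$.

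Hence we may again resolve the fillers the fast way, and then split the whole core in a greedy order. This leaves $q\ge4$ levels, and $b$ and $H$ are constant on every node reached. Finish as in Step 1. The tree multiplies the term in $b$ by $\theta$, and it has the required effect on $v$ and on the attributions of $e_1$ and $e_2$. ∎

### 5.4 Proof for Proposition 2

We use the notation of Section 5.2 with $g=f^*$. Given the training data, $\widehat I_k$ has mean
$$I_k=x_k^2+\alpha(2-\alpha)\sum_m\langle\varepsilon_{m,k},r_{m-1}\rangle,\qquad x_k=\Big(\alpha(2-\alpha)\sum_m\|Q_{m,k}r_{m-1}\|^2\Big)^{1/2} .$$
Lemma 3 gives $\sum_k|I_k-x_k^2|\le2TD\eta$, whose expectation is at most $C\mathsf S$.

Define $t_k\ge0$ by
$$t_k^2=\alpha(2-\alpha)\sum_m\theta^{2m-2}\|h_k\|^2=(1-\theta^{2M})\operatorname{Var}(h_k).$$
The reverse triangle inequality and Lemma 1 give
$$Z:=\sum_k(x_k-t_k)^2\le2\alpha\sum_m\|w_m\|^2 .$$
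By (4), $\mathbb EZ\le Cb$. Cauchy–Schwarz gives $\sum_k|x_k^2-t_k^2|\le Z+2\sigma\sqrt Z$. Also $\sum_k|t_k^2-\operatorname{Var}(h_k)|=\theta^{2M}\sigma^2$.

It remains to bound the validation error. Each tree uses at most $2^D$ features, and $\sum_k|f_{m,k}|\le2D\alpha\bar B$ pointwise. Hence $\sum_k\|f_{m,k}\|\le2^{D/2}\cdot2D\alpha\bar B$. Bounding the expected deviation of each validation average by its standard deviation gives
$$\mathbb E\sum_k|\widehat I_k-I_k|\le\frac{2\bar B}{\sqrt{N'}}\sum_m\mathbb E\sum_k\|f_{m,k}\|\le4TD\bar B^2\sqrt{2^D/N'}\le C\mathsf S .$$
Adding these bounds and using $\mathbb E\sqrt Z\le\sqrt{\mathbb EZ}$ proves the proposition. ∎
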